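# THE EXACT TAIL CONDITION FOR GUARANTEED COLLAPSE OF SOCIAL BELIEFS OVER NETWORKS OF ARBITRARY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study agents that choose among finitely many hypotheses by alternating a Bayesian update with an average of their neighbors' log-beliefs. Over a fixed finite network, each belief is known to collapse onto the minimizer of a weighted Kullback-Leibler divergence, when that minimizer is unique. This work determines when collapse persists over countably infinite networks, and when it is uniform over a family of finite ones. The data are i.i.d. over time, and may be mismatched and dependent across agents. We assume bounded divergences, initial beliefs bounded away from zero, and log-likelihood ratios whose tails are dominated by an integrable variable $X$. For every network, we give a condition on the combination matrix and the law of $X$ that is *necessary and sufficient* for collapse in all such models where one hypothesis has a persistent advantage. The sharp requirement is $\mathbb EX^2<\infty$ for the class of all networks, $\mathbb EX^{3/2}<\infty$ when self-weights are bounded below, and $\mathbb E[X\ln^+X]<\infty$ for uniformly weighted lattices. For weak graphs with finitely many senders, where the receivers' share of influence decays as $t^{-\beta}$ with $0<\beta<1$, it is $\mathbb EX^{2/(1+\beta)}<\infty$. With heavier tails, the receivers' outliers can defeat "*mind control*."

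**Index Terms**— Social learning, weakly-connected networks, large networks, heavy tails, maximal inequality.

## 1. INTRODUCTION

Social learning describes how agents form opinions from private observations and from the opinions of their neighbors. Since social networks are large, it is natural to ask which laws of opinion formation survive when the number of agents is unbounded.

Non-Bayesian strategies combine either the beliefs [2, 3] or their logarithms [4, 5]. Weakly-connected graphs, where sending agents influence receiving agents without feedback, were examined for the first rule in [6]. For the second rule, Matta, Santos, and Sayed [1] considered finite networks with heterogeneous data and finite Kullback-Leibler (KL) divergences. They proved that each belief collapses almost surely onto the minimizer of a weighted divergence, provided it is unique. Only the senders determine this minimizer, which is the *mind-control* effect. Fuller accounts appear in [7, 8].

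Other works quantify the convergence under bounded log-likelihood ratios or exponential moments [4, 5], obtain exact error asymptotics for binary Gaussian problems [9], or allow time-varying aggregation rules [10]. All of them treat a finite network. There, an outlier soon settles at a fixed weight and is diluted by later data. In a large network, an agent can keep receiving outliers that remote agents observed long ago.

The main contribution of this work is to replace the finite-network hypothesis of [1] with an exact condition, under assumptions (A1)–(A3) below. We introduce a deterministic *covering cost*. Theorem 1 bounds the probability of any deviation after time $n$ in terms of this cost, with no other dependence on the network, and contains the theorem of [1]. Theorem 2 shows that the cost condition cannot be weakened for any network or family of networks. Necessity is meant in the worst case over the dependence among agents, which [1] also leaves arbitrary. Section 3 converts the condition into sharp moment thresholds.

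Some probabilistic precedents should be credited. On a directed line with independent data, the second-moment threshold is the Hsu-Robbins-Erdős theorem [11, 12]. Tail criteria for weighted averages of a single sequence go back to [13]. Chong and Kevei [14] showed that isolated jumps destroy the strong law for the heat equation with Lévy noise. We are not aware of an earlier criterion that covers every stochastic matrix.

## 2. MAIN RESULT

The set of agents $\mathcal N$ is finite or countable. The matrix $A=[a_{\ell k}]$ is nonnegative, with $\sum_\ell a_{\ell k}=1$. The set $\Theta$ contains $H\ge2$ hypotheses. At time $i$, agent $\ell$ observes $\boldsymbol\xi_{\ell,i}\sim f_\ell$. The vectors $(\boldsymbol\xi_{\ell,i})_\ell$ are i.i.d. over time, with arbitrary dependence among their entries. Using likelihoods $L_k(\cdot|\theta)$, the agents run

$$
\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\qquad
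\boldsymbol\mu_{k,i}(\theta)\propto\exp\Big\{\sum_\ell a_{\ell k}\ln\boldsymbol\psi_{\ell,i}(\theta)\Big\}.\tag{1}
$$

Let $D_\ell(\theta)$ be the KL divergence of $f_\ell$ from $L_\ell(\cdot|\theta)$, and let

$$
x_{\ell,i}(\theta,\theta')\triangleq\ln\frac{L_\ell(\boldsymbol\xi_{\ell,i}|\theta)}{L_\ell(\boldsymbol\xi_{\ell,i}|\theta')}.
$$

We assume the following, for all $\ell,\theta,\theta'$.

- **(A1)** $\mu_{\ell,0}(\theta)\ge e^{-b}$, for some $b<\infty$.
- **(A2)** $\sup_\ell D_\ell(\theta)<\infty$.
- **(A3)** $\mathbb P[|x_{\ell,i}(\theta,\theta')|>u]\le\mathbb P[X>u]$ for all $u\ge0$, for some integrable $X\ge0$.

These conditions hold in the setting of [1], where $X$ can be the maximum of the finitely many $|x_{\ell,1}(\theta,\theta')|$.

Fix an agent $k$ and define the probability vectors $p_t(\ell)\triangleq[A^t]_{\ell k}$, so that $p_{t+1}=Ap_t$. Write $\|\cdot\|$ for the $\ell^1$ norm, which $A$ preserves on nonnegative vectors. Unrolling (1) gives

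$$
\ln\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')}=\sum_\ell p_i(\ell)\ln\frac{\mu_{\ell,0}(\theta)}{\mu_{\ell,0}(\theta')}+\sum_{s=1}^i\langle p_{i-s+1},x_s(\theta,\theta')\rangle,\tag{2}
$$

where $x_s=(x_{\ell,s})_\ell$. All series converge absolutely almost surely, by (A1) and (A3). The average divergence, and the deviation from it, are

$$
\mathscr D_{k,i}(\theta)\triangleq\frac1i\sum_{t=1}^i\sum_\ell p_t(\ell)D_\ell(\theta),\qquad
\Delta_{k,i}\triangleq\max_{\theta,\theta'}\Big|\frac1i\ln\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')}+\mathscr D_{k,i}(\theta)-\mathscr D_{k,i}(\theta')\Big|.
$$

Next we introduce a descriptor that couples the network with the tails. For integers $m,r\ge0$, set

$$
\pi_m\triangleq\mathbb P[2^m\le X<2^{m+1}],\qquad I_r\triangleq\{m\ge r:\pi_m>0\},\qquad \omega_r\triangleq\sum_{m\ge r}2^m\pi_m.
$$

Note that $\omega_r\to0$. For a nonnegative summable vector $\nu$, let $e_t(\nu)\triangleq\|(p_t-\nu)^+\|$ be the part of the influence $p_t$ that $\nu$ leaves uncovered. A *$\kappa$-cover* is a sequence $(\nu_m)_{m\in I_r}$ of such vectors with

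$$
\sum_{m\in I_r}2^me_t(\nu_m)\le\kappa t\qquad\text{for all }t\ge0.\tag{3}
$$

The *covering cost* is

$$
\boxed{\Gamma_k(r;\kappa)\triangleq\inf_{\kappa\text{-covers}}\ \sum_{m\in I_r}2^m\pi_m\|\nu_m\|,\qquad\Gamma_k(r)\triangleq\Gamma_k(r;1)}\tag{4}
$$

Informally, $\nu_m$ pays for outliers of size $2^m$. The unpaid part may be as large as the evidence that accumulates while the outliers travel.

We call agent $k$ **shielded** if $\Gamma_k(r)<\infty$ for some $r$. Dropping initial terms of a cover shows that $\Gamma_k(r)$ is nonincreasing, and that it tends to zero for a shielded agent. The case $t=0$ of (3) forces $\nu_m(k)\ge1$, so $\omega_r\le\Gamma_k(r)$.

The first lemma shows that the value of $\kappa$ is immaterial. Its recursion is in the spirit of the filling scheme of [15].

**Lemma 1** *For $\kappa>0$ and $K\ge1$, we have $\Gamma_k(r;\kappa/K)\le4K^2\,\Gamma_k(r;\kappa)$.*

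*Proof.* Given $\nu$, set $v_0=w_0=\nu$ and, entrywise,

$$
v_a=\max(v_{a-1},Aw_{a-1}),\qquad w_a=\min(v_{a-1},Aw_{a-1}).
$$

Then $\|v_a\|+\|w_a\|=2\|\nu\|$. Hence $v_a$ increases to a limit $T\nu$, with $\|T\nu\|\le2\|\nu\|$ and $w_a\le v_a\le T\nu$.

At each entry, $(v_a,w_a)$ is a rearrangement of $(v_{a-1},Aw_{a-1})$. Also, $(Ap-Aw)^+\le A(p-w)^+$. Therefore, for $s\ge1$,

$$
e_s(v_a)+e_s(w_a)\le e_s(v_{a-1})+e_{s-1}(w_{a-1}).
$$

Sum over $1\le a\le s\le t$. The $v$-terms telescope for fixed $s$, and the $w$-terms for fixed $s-a$. Adding $e_0(\nu)+e_t(\nu)$ to both sides gives

$$
\sum_{s=0}^te_s(v_s)+\sum_{a=0}^te_t(w_a)\le2\sum_{s=0}^te_s(\nu).
$$

Since $e_s$ is nonincreasing in its argument,

$$
\sum_{s=0}^te_s(T\nu)+(t+1)e_t(T\nu)\le2\sum_{s=0}^te_s(\nu).\tag{5}
$$

Now take a $\kappa$-cover. Put $\varphi_n(t)=\sum_m2^me_t(T^n\nu_m)$ and $\Phi_n(t)=\sum_{s=0}^t\varphi_n(s)$, with $\Phi_n(-1)=0$. Suppose that $\Phi_n(t)\le\kappa_nt(t+1)/2$ for all $t$, which holds for $n=0$ with $\kappa_0=\kappa$. By (5), $\varphi_{n+1}(t)\le\kappa_nt$ and

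$$
(t+2)\Phi_{n+1}(t)-(t+1)\Phi_{n+1}(t-1)\le\kappa_nt(t+1).
$$

Summing over $t$ yields $\Phi_{n+1}(t)\le\kappa_nt(t+1)/3$, so we may take $\kappa_{n+1}=2\kappa_n/3$.

Thus $(T^{n+1}\nu_m)$ is a $(2/3)^n\kappa$-cover, and its cost is at most $2^{n+1}$ times the original cost. For $n=\lceil\log_{3/2}K\rceil$ we have $2^{n+1}\le4K^2$. $\square$

The last term in (2) is not a partial sum of a fixed sequence, because all its weights change with $i$. The next lemma controls such sums.

**Lemma 2** *Let $(g_t)_{t\ge0}$ be a nonnegative random sequence, and set $M_{a,K}=\sup_{t\ge0}(g_{a+t}-t/K)^+$. Assume that $\mathbb EM_{a,K}\le\gamma K^2$ for all integers $a\ge0$ and all $K\ge1$. Then, for independent copies $g^{(1)},g^{(2)},\ldots$,*

$$
\mathbb P\Big[\sup_{i\ge1}\frac1i\sum_{s=1}^ig^{(s)}_{i-s+1}>38\Big]\le33\gamma.\tag{6}
$$

*Proof.* We may assume $\gamma\le1/33$. Given $i$, choose $j\ge0$ with $2^{j-1}<i\le2^j$. To each summand, apply

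$$
y\le1+\sum_{m=0}^{j-1}2^m\mathbb 1\{y>2^m\}+(y-2^j)^+.\tag{7}
$$

The first term contributes $i$. The last contributes at most $\sum_{s\le i}M^{(s)}_{0,1}$. By the maximal ergodic inequality, this is at most $i$ for all $i$, except with probability at most $\gamma$.

For the middle terms, let $\mathcal E_m(a)$, $a\in\mathbb Z$, be the event that $g_t>2^m$ for some $t\ge0$ in $(a,a+2^m]$. For $m<j$, put $h=j-m$ and split $(0,2^j]$ into $2^h$ windows $(w,w+2^m]$. If $i$ lies in such a window, the number of summands exceeding $2^m$ is at most

$$
Z_{j,m,w}=\sum_{s=1}^{2^j}\mathbb 1\{\mathcal E_m(w-s+1)\text{ occurs for }g^{(s)}\}.
$$

This is a sum of independent indicators, with mean at most

$$
\Lambda_{j,m}=\sum_{-2^j<a\le2^j-2^m}\mathbb P[\mathcal E_m(a)].
$$

We bound these means in two ways, using $\sum_{m\ge0}2^m\mathbb P[Y>2^m]\le2\,\mathbb EY$ for $Y\ge0$. First, $\mathcal E_m(a)$ implies $2M_{a^+,2}>2^m$. Hence $\sum_m2^m\mathbb P[\mathcal E_m(a)]\le16\gamma$ for each $a$, and

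$$
\sum_{m<j}2^m\Lambda_{j,m}\le32\gamma\,2^j.\tag{8}
$$

Second, the events in $\Lambda_{m+h,m}$ involve only times $t\le2^{m+h}$, so each implies $2M_{0,2^{h+1}}>2^m$. Hence

$$
\sum_{m\ge0}\Lambda_{m+h,m}\le2^{h+1}\cdot4\,\mathbb EM_{0,2^{h+1}}\le32\gamma\,8^h.\tag{9}
$$

A sum $Z$ of independent indicators with mean at most $\Lambda$ satisfies, for integers $q\ge1$,

$$
\mathbb P[Z>q]\le\frac{\Lambda^{q+1}}{(q+1)!}\le\Lambda\Big(\frac{e\Lambda}{q}\Big)^q.
$$

Taking $q=\lceil6\Lambda\rceil+5h$ gives $\mathbb P[Z>6\Lambda+6h]\le\Lambda\,32^{-h}$. By (9) and a union bound, all the inequalities $Z_{j,m,w}\le6\Lambda_{j,m}+6(j-m)$ hold, except with probability at most

$$
\sum_{h\ge1}2^h\,32^{-h}\cdot32\gamma\,8^h=32\gamma.
$$

When they hold, (8) shows that the middle terms of (7) contribute at most $(192\gamma+12)2^j\le36i$. $\square$

**Theorem 1 (Belief collapse)** *Assume (A1)–(A3). There is a universal constant $C_0$ such that, for all $\varepsilon\in(0,1]$, $r\ge0$, and $n\ge4b/\varepsilon$,*

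$$
\boxed{\mathbb P\Big[\sup_{i\ge n}\Delta_{k,i}>\varepsilon\Big]\le C_0H^2\left(\frac{\Gamma_k(r)}{\varepsilon^3}+\frac{4^r}{\varepsilon^2}\exp\Big\{-\frac{n\varepsilon^2}{32\cdot4^r}\Big\}\right)}\tag{10}
$$

*If agent $k$ is shielded, then almost surely $\Delta_{k,i}\to0$ and, for every $\theta$,*

$$
\frac1i\ln\boldsymbol\mu_{k,i}(\theta)+\mathscr D_{k,i}(\theta)-\min_{\theta'}\mathscr D_{k,i}(\theta')\to0.\tag{11}
$$

*If, in addition, some hypothesis $\vartheta$ satisfies*

$$
\liminf_{i\to\infty}\,[\mathscr D_{k,i}(\theta)-\mathscr D_{k,i}(\vartheta)]>0\qquad\text{for all }\theta\ne\vartheta,\tag{12}
$$

*then $\boldsymbol\mu_{k,i}(\vartheta)\to1$ almost surely and exponentially fast.*

*Proof.* We may assume $\Gamma_k(r)\le\varepsilon/8$, since otherwise (10) is trivial. It suffices to bound the upper deviation for each ordered pair $(\theta,\theta')$. Fix a pair and omit it from the notation.

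Let $\bar x$ be $x$ clipped to $[-2^r,2^r]$, and let $y=(x-2^r)^+$. Then, entrywise,

$$
x-\mathbb Ex\le(\bar x-\mathbb E\bar x)+y+\mathbb E(-x-2^r)^+.
$$

The last term is at most $2\omega_r\le\varepsilon/4$. For $i\ge n$, the initial beliefs contribute at most $b\le\varepsilon i/4$ to (2).

The variables $\langle p_{i-s+1},\bar x_s\rangle$ are independent over $s$ and bounded by $2^r$ in absolute value. By Hoeffding's inequality, their centered sum exceeds $\varepsilon i/4$ with probability at most $\exp\{-i\varepsilon^2/(32\cdot4^r)\}$. Summing over $i\ge n$ gives the second term of (10).

It remains to treat $y$. Consider one time instant. By (A3) and a quantile coupling, we can construct variables $X_\ell\ge|x_\ell|$, each distributed as $X$. With $B_m=\{\ell:2^m\le X_\ell<2^{m+1}\}$, we have $y\le\sum_{m\in I_r}2^{m+1}\mathbb 1_{B_m}$ almost surely.

Take any $\kappa$-cover. Since $p_{a+t}\le A^a\nu_m+A^a(p_t-\nu_m)^+$, condition (3) gives

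$$
\langle p_{a+t},y\rangle\le2\kappa t+\sum_m2^{m+1}\langle A^a\nu_m,\mathbb 1_{B_m}\rangle.
$$

The last sum does not depend on $t$, and its mean is twice the cost of the cover. By Lemma 1, for $\kappa\le1$,

$$
\mathbb E\sup_{t\ge0}\big(\langle p_{a+t},y\rangle-2\kappa t\big)^+\le2\Gamma_k(r;\kappa)\le8\Gamma_k(r)/\kappa^2.
$$

Set $\delta=\varepsilon/152$ and $\kappa=\delta/(2K)$. Then $g_t=\langle p_t,y\rangle/\delta$ satisfies the hypothesis of Lemma 2 with $\gamma=32\Gamma_k(r)/\delta^3$. Thus $y$ contributes at most $38\delta i=\varepsilon i/4$ for all $i$, except with probability at most $33\gamma$. This proves (10).

For a shielded agent, let $n\to\infty$ and then $r\to\infty$ to get $\Delta_{k,i}\to0$ almost surely. Since $1/\boldsymbol\mu_{k,i}(\theta)$ lies between $\max_{\theta'}\boldsymbol\mu_{k,i}(\theta')/\boldsymbol\mu_{k,i}(\theta)$ and $H$ times this maximum, (11) follows. The last claim is immediate from (11). $\square$

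Every agent of a finite network is shielded, as we can take each $\nu_m$ to be the all-ones vector. If $A^t$ also converges, then $\mathscr D_{k,i}$ converges to the weighted divergence of [1], and (12) says that its minimizer is unique. This recovers Lemma 1 and Theorem 1 of [1].

We now turn to necessity. A *pattern* is a triple $(t_j,C_j,\lambda_j)$, consisting of a delay $t_j\ge1$, a finite nonempty set $C_j\subset I_r\times\mathcal N$, and a number $\lambda_j>0$. Its *impact* is

$$
u_j=\sum_{(m,\ell)\in C_j}2^mp_{t_j}(\ell).
$$

A collection of patterns is *feasible* if

$$
\sum_{j:\,(m,\ell)\in C_j}\lambda_j\le\pi_m\qquad\text{for all }(m,\ell).\tag{13}
$$

The following lemma is a discrete form of the duality for problems with prescribed marginals [16].

**Lemma 3** *If $v>0$ and $\Gamma_k(r;K)>v+\omega_r$, there is a finite feasible collection with $\sum_j\lambda_j(u_j-Kt_j)>v$.*

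*Proof.* Let $J_R$ be finite sets increasing to $I_r\times\mathcal N$. Consider the linear program that minimizes $\sum_{(m,\ell)\in J_R}2^m\pi_m\nu_m(\ell)$ over $\nu\ge0$, subject to

$$
\sum_{(m,\ell)\in C}2^m\big(p_t(\ell)-\nu_m(\ell)\big)\le Kt,\qquad1\le t\le R,\quad\emptyset\ne C\subset J_R.
$$

It has an optimal solution with entries in $[0,1]$.

Suppose that its value is at most $v$ for every $R$. Along a subsequence, the solutions converge entrywise. The limit satisfies every constraint, hence (3) with $\kappa=K$ for all $t\ge1$. By Fatou's lemma, its cost is at most $v$. Adding one to each $\nu_m(k)$ produces a $K$-cover of cost at most $v+\omega_r$, which is a contradiction.

So some program has value greater than $v$. Its dual has one variable $\lambda\ge0$ for each pair $(t,C)$, constraints (13), and objective $\sum_j\lambda_j(u_j-Kt_j)$. Strong duality proves the claim. $\square$

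**Theorem 2 (Failure of collapse)** *Let all agents share the distribution $f$ and the likelihoods, with finite divergences and uniform initial beliefs. Let $\vartheta$ be the unique minimizer of their common divergence. Fix $\theta\ne\vartheta$, let $x$ be the log-likelihood ratio of $\theta$ against $\vartheta$, and compute the covering costs with $X=x^+$.*

*(a) If agent $k$ is not shielded, there is a joint law with marginals $f$ under which*

$$
\boxed{\limsup_{i\to\infty}\frac1i\ln\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\vartheta)}\overset{\rm a.s.}=+\infty}\tag{14}
$$

*(b) Let $\mathfrak F$ be a family of pairs $(A,k)$ for which $\sup_{\mathfrak F}\Gamma_k(r)$ does not tend to zero. Then there is $\eta>0$ such that, for every $n$, some member of $\mathfrak F$ and some joint law with marginals $f$ satisfy*

$$
\mathbb P\big[\boldsymbol\mu_{k,i}(\theta)\ge\boldsymbol\mu_{k,i}(\vartheta)\text{ for some }i\ge n\big]\ge\eta.
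$$

*Proof.* Finite divergences make $x$ integrable. Put $\rho=\mathbb Ex^-$. We use only levels $m\ge r_0$, where $\mathbb P[x\ge2^{r_0}]\le1/2$.

*Construction of the data.* Take a countable feasible collection. At each time $s$, let pattern $j$ *fire* with probability $\lambda_j$, independently over $j$ and $s$. Let $z_{\ell,s}$ be the largest $2^m$ such that $(m,\ell)$ belongs to a pattern fired at time $s$, or $-\infty$ if there is none.

By (13), $z_{\ell,s}$ is almost surely below $+\infty$, and $\mathbb P[z_{\ell,s}\ge2^m]\le\mathbb P[x\ge2^m]$. Hence $z_{\ell,s}$ is stochastically dominated by $x$. Using $z_{\ell,s}$ and fresh randomness, we can therefore draw $\boldsymbol\xi_{\ell,s}\sim f$ with $x_{\ell,s}\ge z_{\ell,s}$, in the same way at every time.

The log-belief ratio (2) equals $S_i^+-S_i^-$, where $S_i^\pm=\sum_{s\le i}\langle p_{i-s+1},x_s^\pm\rangle$. Let $\mathcal G$ be generated by all the firings. The variable $x_{\ell,s}^-$ vanishes unless $z_{\ell,s}=-\infty$, an event of probability at least $1/2$. Thus $\mathbb E[x^-_{\ell,s}|\mathcal G]\le2\rho$. For any $\mathcal G$-measurable time $\tau$ and any $w>0$, Markov's inequality gives

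$$
\mathbb P[S_\tau^->w\tau\mid\mathcal G]\le2\rho/w.\tag{15}
$$

*Effect of a firing.* Given $K\ge1$, call a firing of $j$ at time $s$ *early* if its arrival time $i=s+t_j-1$ satisfies $Ki\le u_j$. For each agent $\ell$, the sum of $2^m$ over $(m,\ell)\in C_j$ is at most $2z^+_{\ell,s}$. So an early firing gives

$$
S_i^+\ge\langle p_{t_j},z_s^+\rangle\ge u_j/2\ge Ki/2.\tag{16}
$$

At least $u_j/K-t_j$ values of $s$ are early for pattern $j$. Consequently, a collection from Lemma 3 has an early firing with probability at least $1-e^{-v/K}$.

*Part (a).* By Lemma 1, $\Gamma_k(r;K)=\infty$ for all $r$ and all $K\ge1$. For $K=1,2,\ldots$, apply Lemma 3 with $v=K$, each time using levels above all those already used. The union of these collections is feasible.

Each collection has an early firing with probability at least $1-e^{-1}$, independently of the others. Almost surely, infinitely many do. By (16), there are $\mathcal G$-measurable times $\tau_q$ with $S^+_{\tau_q}\ge2q^2\tau_q$ for all $q\ge1$. By (15) and the Borel-Cantelli lemma, $S^-_{\tau_q}\le q^2\tau_q$ for all large $q$. Hence $(S_i^+-S_i^-)/i$ is unbounded above. Each term is finite, so (14) follows.

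*Part (b).* Choose $\gamma_0>0$ with $\sup_{\mathfrak F}\Gamma_k(r)>\gamma_0$ for all $r$. Put

$$
K=\max(1,8\rho),\qquad v=\gamma_0/(8K^2),\qquad\eta_0=1-e^{-v/K}.
$$

Given $n$, take $r\ge r_0$ with $\omega_r\le\min(v,\eta_0/(4n))$. By Lemma 1, some member of $\mathfrak F$ has $\Gamma_k(r;K)>2v$, so Lemma 3 applies to it.

An early firing arriving at time $i$ forces $\sum_{s\le i}\langle p_{i-s+1},z_s^+\rangle\ge i/2$. This has probability at most $2\omega_r$, because $\mathbb Ez^+_{\ell,s}\le\omega_r$. Hence, with probability at least $\eta_0/2$, an early firing arrives at some time $\tau\ge n$. By (15) with $w=K/2$, and by (16), we then have $S_\tau^+\ge S_\tau^-$ with conditional probability at least $1/2$. Take $\eta=\eta_0/4$. $\square$

**Corollary 1 (Exact criterion)** *Fix $H\ge2$, $b\ge\ln H$, and an integrable $X\ge0$ with $\mathbb EX>0$. Call a model admissible if it satisfies (A1)–(A3) with these parameters. For any network and agent $k$, the following are equivalent:*

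1. *Agent $k$ is shielded.*
2. *$\Delta_{k,i}\to0$ almost surely in every admissible model.*
3. *$\boldsymbol\mu_{k,i}(\vartheta)\to1$ almost surely in every admissible model where $\vartheta$ satisfies (12).*

*Moreover, $\mathbb P[\sup_{i\ge n}\Delta_{k,i}>\varepsilon]\to0$ for every $\varepsilon>0$, uniformly over a family $\mathfrak F$ and over all admissible models, if and only if $\sup_{\mathfrak F}\Gamma_k(r)\to0$.*

*Proof.* Theorem 1 and its proof give $1\Rightarrow2\Rightarrow3$ and the uniform convergence. For the converses, let $\xi=(\sigma,u)$ with $\sigma=\pm1$, and let $u$ have the law of $X$ under $f$ and under every hypothesis. Given $u$, set

$$
f(\sigma=1|u)=\frac13,\qquad L(\sigma|u,\vartheta)=\frac1{1+e^{\sigma u}},\qquad L(\sigma|u,\theta)=\frac1{1+e^{-\sigma u}}\quad(\theta\ne\vartheta).\tag{17}
$$

The divergences are finite, $x=\sigma u$, and $\mathbb Ex=-\mathbb EX/3<0$. With uniform initial beliefs, this model is admissible and satisfies (12). The covering costs for $x^+$ are one third of those for $X$, so Theorem 2 applies. In case (b), the event there implies $\Delta_{k,i}\ge\mathbb EX/3$ for some $i\ge n$. $\square$

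We remark that the criterion concerns all admissible models at once. For one prescribed joint law, a weaker condition may suffice, and we do not characterize that case.

## 3. WEAKLY CONNECTED AND OTHER LARGE NETWORKS

The covering cost can often be evaluated through

$$
V_k(T)\triangleq\sum_\ell\max_{0\le t\le T}p_t(\ell),
$$

a finite-horizon version of the sum of maximal transition probabilities used in [17].

**Lemma 4** *We have $\Gamma_k(r)\le2\,\mathbb E[XV_k(X);X\ge2^r]$. Moreover, for any disjoint sets of agents $F_0,F_1,\ldots$, every $1$-cover satisfies*

$$
\|\nu_m\|\ge\sum_t\big(p_t(F_t)-t2^{-m}\big)^+,\qquad\|\nu_m\|\ge V_k(2^{(m+1)/2})-2.\tag{18}
$$

*Proof.* The vectors $\nu_m=\max_{t\le2^{m+1}}p_t$ form a $1$-cover, since $\sum_{m:\,2^{m+1}<t}2^m\le t$. Also $\|\nu_m\|\le2V_k(2^m)$, because $\max_{T\le t\le2T}p_t\le A^T\max_{t\le T}p_t$ for integer $T$. This proves the upper bound.

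Any $1$-cover has $e_t(\nu_m)\le t2^{-m}$. Thus $\nu_m(F_t)\ge p_t(F_t)-t2^{-m}$, and $V_k(T)\le\|\nu_m\|+T^22^{-m}$ for $T\ge1$. These give (18). $\square$

We can now identify the networks for which a first moment, as assumed in [1], is enough.

**Corollary 2** *Agent $k$ is shielded for every integrable $X$ if and only if $\sum_\ell\sup_t[A^t]_{\ell k}<\infty$.*

*Proof.* If the sum is finite, $V_k$ is bounded and Lemma 4 applies. Otherwise, choose increasing $m_j$ with $V_k(2^{(m_j+1)/2})\ge2^j$. Let $X=2^{m_j}$ with probability $2^{-m_j-j}$, for $j\ge1$, and let $X=0$ otherwise. Then $\mathbb EX=1$, while (18) makes every cost infinite. $\square$

Consider now a weak graph with a finite sending part $\mathcal S$ and a possibly infinite receiving part $\mathcal R$. The number $p_t(\mathcal R)$ is the share of influence on agent $k$ that still belongs to receivers after $t$ steps. If it tends to zero, the receivers' divergences disappear from $\mathscr D_{k,i}$, and a shielded agent is subject to mind control. Whether the agent is shielded depends on how fast this share decays.

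An extremal example is the *follower chain*. It has a sender $0$, with $a_{00}=1$, and receivers $\ell\ge1$, with

$$
a_{\ell+1,\ell}=\Big(\frac{\ell}{\ell+1}\Big)^\beta,\qquad a_{0\ell}=1-a_{\ell+1,\ell}.\tag{19}
$$

For $k=1$, we get $p_t(\mathcal R)=p_t(t+1)=(t+1)^{-\beta}$.

**Theorem 3 (Sharp moments)** *Fix $\alpha,\beta\in(0,1)$ and $C,S,d\ge1$, with $S,d$ integers. Consider the following classes of pairs $(A,k)$.*

| | Class | Condition | Extremal network |
|---|---|---|---|
| (a) | All networks | $\mathbb EX^2<\infty$ | Line with $a_{\ell+1,\ell}=1$ |
| (b) | $a_{\ell\ell}\ge\alpha$ for all $\ell$ | $\mathbb EX^{3/2}<\infty$ | Line with $a_{\ell\ell}=\alpha$, $a_{\ell+1,\ell}=1-\alpha$ |
| (c) | Weak graphs with at most $S$ sending agents and $p_t(\mathcal R)\le C(t+1)^{-\beta}$ | $\mathbb EX^{2/(1+\beta)}<\infty$ | Chain (19), with $k=1$ |
| (d) | $\mathbb Z^d$ and its tori, with equal weights on each agent and its $2d$ neighbors | $\mathbb E[X\ln^+X]<\infty$ | $\mathbb Z^d$ |

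*If the condition holds, then $\Gamma_k(r)\to0$ uniformly over the class. If it fails, the agent of the extremal network is not shielded, and $\Gamma_k(r)$ is unbounded over the finite members of the class, for every $r$.*

*Proof.* Below, $c$ denotes positive constants that depend only on the parameters of the class.

(a) Since $V_k(T)\le T+1$, Lemma 4 gives sufficiency. On the line, $p_t(k+t)=1$. Taking $F_t=\{k+t\}$ in (18) gives $\|\nu_m\|\ge2^{m-1}$.

(b) Write $A=\alpha I+(1-\alpha)B$, with $B$ left-stochastic. Then $p_t$ is a mixture of the $k$-th columns of the matrices $B^j$, with binomial $(t,1-\alpha)$ weights. For $j\ge1$, the weight of $B^j$ vanishes when $t<j$, and is otherwise at most $c/\sqrt t\le c/\sqrt j$. Hence $V_k(T)\le1+2c\sqrt T$, which gives sufficiency.

On the line, fix an integer $Q>(1-\alpha)^{-2}$. For $t=Qq^2$, $q=0,1,\ldots$, set

$$
F_t=\{k+j:|j-(1-\alpha)t|\le\sqrt t\},
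$$

and let the other $F_t$ be empty. These sets are disjoint. Each of the chosen sets has $p_t(F_t)\ge3/4$, by Chebyshev's inequality. So (18) gives $\|\nu_m\|\ge c\,2^{m/2}$.

(c) Put $T_m=2^{m/(1+\beta)}$ and $\nu_m=\mathbb 1_{\mathcal S}+\sum_{t\le T_m}p_t\mathbb 1_{\mathcal R}$. Then $e_t(\nu_m)=0$ for $t\le T_m$. For $t\ge1$,

$$
\sum_m2^me_t(\nu_m)\le Ct^{-\beta}\sum_{m:\,2^m<t^{1+\beta}}2^m\le2Ct.
$$

This is a $2C$-cover with $\|\nu_m\|\le c\,T_m^{1-\beta}$. Lemma 1 then gives $\Gamma_k(r)\le c\,\mathbb E[X^{2/(1+\beta)};X\ge2^r]$.

On the chain, take $F_t=\{t+1\}$. Whenever $(t+1)^{1+\beta}\le2^{m-1}$, the corresponding term in (18) is at least $(t+1)^{-\beta}/2$. Hence $\|\nu_m\|\ge c\,T_m^{1-\beta}$ for $m\ge1$.

(d) Take $k=0$ and let $|\ell|$ be the graph distance. The standard Gaussian estimates on $\mathbb Z^d$ [18] give, for a constant $c_d$,

$$
p_t(\ell)\le c_dt^{-d/2}e^{-|\ell|^2/(c_dt)}\quad(t\ge1),\qquad p_t(\ell)\ge t^{-d/2}/c_d\quad(|\ell|\le\sqrt t,\ t\text{ large}).
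$$

Thus $\sup_tp_t(\ell)$ is of order $|\ell|^{-d}$, and this order is reached at $t=|\ell|^2$. Since $p_t(\ell)=0$ for $|\ell|>t$, it follows that $V_k(T)$ is of order $\ln T$. Projection onto a torus cannot increase $V_k$. Lemma 4 gives sufficiency, and also $\|\nu_m\|\ge c\,m$ on $\mathbb Z^d$ for large $m$.

In each case, failure of the moment condition makes the resulting lower bound on $\sum_m2^m\pi_m\|\nu_m\|$ diverge. For the finite members, cut the lines and give the last agent self-weight one. Cut the chain and let the last receiver listen only to the sender. Replace $\mathbb Z^d$ by a large torus. For each $m$, the lower bound uses only finitely many $p_t$, and these are unchanged once the network is large enough. The supremum of $\Gamma_k(r)$ therefore dominates every partial sum of the divergent series. $\square$

Theorem 3 also sharpens [1] within its own setting. For fixed $H$, $b$, and $X$, the convergence $\Delta_{k,i}\to0$ is uniform over *all finite networks*, in the sense of Corollary 1, exactly when $\mathbb EX^2<\infty$. In that case (10) holds with $\Gamma_k(r)$ replaced by $4\,\mathbb E[X^2;X\ge2^r]$. This bound involves neither the number of agents nor a spectral gap.

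## 4. ILLUSTRATIVE EXAMPLE

We close by showing that mind control can fail even with *independent* agents. Take the follower chain (19) with $0<\beta<1$, two hypotheses, and uniform initial beliefs. Give every agent independent data from model (17), with $\mathbb P[X>u]=u^{-\zeta}$ for $u\ge1$, where $\zeta>1$. The divergences are finite, the columns of $A^t$ converge to the unit mass at the sender, and $\vartheta$ is the unique minimizer at every agent. All assumptions of [1] hold, except that the network is infinite.

If $\zeta>2/(1+\beta)$, Theorems 1 and 3 show that agent $1$ follows the sender:

$$
\frac1i\ln\boldsymbol\mu_{1,i}(\theta)\to-\frac{\mathbb EX}{3}\qquad\text{almost surely}.
$$

Suppose instead that $\zeta\le2/(1+\beta)$. The receivers contribute

$$
\sum_{t=1}^i(t+1)^{-\beta}x_{t+1,\,i-t+1}
$$

to (2), and different values of $i$ involve disjoint sets of observations. For fixed $K\ge1$, some term of this sum exceeds $Ki$ with probability at least a constant times $i^{1-\zeta(1+\beta)}\ge1/i$. By the second Borel-Cantelli lemma, $\limsup_iS_i^+/i=\infty$ almost surely.

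Let $\mathcal G$ be generated by all the positive parts $x^+_{\ell,s}$. Independence gives $\mathbb E[x^-_{\ell,s}|\mathcal G]\le3\rho/2$, so (15) holds. The last step in the proof of Theorem 2(a) then yields (14).

For instance, with $\beta=1/2$ the transition occurs at $\zeta=4/3$. At or below this value, agent $1$ returns infinitely often to near certainty in the wrong hypothesis. This happens although every agent's data favor $\vartheta$ on average and the sender holds all of the limiting influence.
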